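\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\Reals{\mathbb{R}}
\newcommand\W{\mathcal{W}}
\newcommand\F{\mathfrak{F}}
\newcommand\rank{\operatorname{rank}}

\title{A Short Proof of Path Connectivity\\
for Reducible Hyperbolic Tangent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A neural network with more hidden units than it needs can implement its
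function in many ways. For single-hidden-layer hyperbolic tangent networks,
Farrugia-Roberts proved that any two such implementations are joined by a
piecewise linear path along which the function never changes, and that
7~segments suffice when at least half of the units are redundant.

In this paper, we obtain both statements from one short, self-contained
argument. It uses a single move: while some units suffice to implement the
function, the others can be overwritten at a cost of two segments. For a
network with $h$ units whose function needs $r<h$ of them, the argument gives
a path of at most $4\lceil r/(h-r)\rceil+3$ segments. This bound is at most~7
when $r\le h/2$, and it is within a factor of~4 of the true diameter for every
$r<h$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The parameters that implement a given function form a \emph{functional
equivalence class}. A loss that depends only on the function is constant on
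each class, so paths within a class are level paths of every such loss.

For single-hidden-layer hyperbolic tangent networks, the class of an
irreducible parameter is finite \citep{Sussmann1992}.
\citet[Theorems 6.1 and 6.3]{FR2023} showed that the class of a reducible
parameter is piecewise linear path-connected, and that its diameter is at
most 7 segments if half of the hidden units suffice to implement the function.

That proof has several layers. Sussmann's uniqueness theorem is used to verify
a canonicalisation algorithm. Connectivity is proved by turning each operation
of the algorithm (four kinds of reduction, negation, and transposition) into a
path. The diameter bound takes a second construction, whose seven segments are
checked one at a time.

We give a proof that needs none of these layers. We keep track of the incoming
weights and biases only, and edit them directly into their target values. The
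outgoing weights enter the function linearly, so they can be chosen afresh at
each edit. Our contributions are as follows.
\begin{enumerate}
\item In Sections~\ref{sec:expansion} and~\ref{sec:class}, we determine from
  first principles which sets of units can implement a given function. The
  characterisation of the class by \citet{FR2023} is a by-product.
\item In Section~\ref{sec:paths}, we prove connectivity and the 7-segment
  bound by one construction (Theorem~\ref{thm:main}). Its only prerequisites
  are Lemmas~\ref{lem:unique}, \ref{lem:cover}, and~\ref{lem:move}.
\item The same construction bounds the diameter of every reducible class, and
  Proposition~\ref{prop:lower} matches this bound up to a factor of~4. This
  addresses, in the worst case over endpoints, the trade-off between rank and
  path length that \citet[Section~7]{FR2023} leaves to future work.
\end{enumerate}

\section{Related Work}
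\label{sec:related}

Our analytic ingredient, Lemma~\ref{lem:unique}, is a form of the linear
independence lemma of \citet[Lemma~3.1]{Sussmann1992}. We prove it by looking
at complex poles, which is a classical method
\citep{Albertini1993,FeffermanMarkel1993}. \citet{Grohs2026} apply this method
to deep networks, and \citet{Bioli2026} derive identifiability of shallow
networks from a stronger independence statement. We claim no novelty for the
lemma, and include its proof so that no part of the work is left to a
citation.

Our paths alternate between changing outgoing weights and moving units whose
outgoing weights are zero. These two kinds of segment are standard in work on
mode connectivity \citep[e.g.,][Section~3]{Kuditipudi2019}.
\citet{Simsek2021} use a spare unit to realise transpositions, and then induct
on the width, to connect the expansions of an irreducible parameter in a
setting without negation symmetry.

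The closest precedent for our construction is the proof of
\citet[Theorem~3.1]{Nguyen2021}, which makes two first layers agree by copying
one unit at a time to a spare position and then overwriting it. That theorem
concerns sublevel sets of networks that are wider than the number of training
samples. Its hypotheses exclude $\tanh$, and it does not count segments. We
apply the same copy-and-overwrite idea to blocks of units, finding room for
the copies by a count like the one in \citet[proof of Theorem~6.3]{FR2023}.
What we add is the reduction to \emph{covers} (Definition~\ref{def:cover}),
which lets these ideas give both results at once, along with the bounds for
general rank.

\section{Preliminaries}
\label{sec:prelims}

We treat networks with one input and one output here, and arbitrary dimensions
in Appendix~\ref{apx:multidim}. For $p=(b,c)\in\Reals^2$, write
$\varphi_p(x)=\tanh(bx+c)$, so that $\varphi_{-p}=-\varphi_p$. A parameter
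with $h\ge0$ hidden units is a triple $w=(a,\theta,d)\in\W_h=\Reals^{3h+1}$.
It consists of outgoing weights $a_1,\ldots,a_h$, a \emph{hidden layer}
$\theta=(\theta_1,\ldots,\theta_h)$ of incoming weights and biases
$\theta_i=(b_i,c_i)$, and an output bias $d$. It implements the function
\[
  f_w = d+\sum_{i=1}^h a_i\varphi_{\theta_i}.
\]

The remaining definitions are those of \citet{FR2023}. The functional
equivalence class of $w$ is $\F[w]=\{w'\in\W_h : f_{w'}=f_w\}$, and $\rank(w)$
is the least number of hidden units in any network implementing $f_w$. We call
$w$ \emph{reducible} if some $a_i=0$, or some $b_i=0$, or
$\theta_i=\pm\theta_j$ for some $i\ne j$. A set is \emph{piecewise linear
path-connected} if any two of its points are joined, within the set, by a path
made of finitely many line segments. It has \emph{diameter} at most $N$ if $N$
segments always suffice.

\section{Canonical Expansion}
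\label{sec:expansion}

Call $p=(b,c)$ a \emph{feature} if $b>0$, and say that unit $i$ \emph{carries}
$p$ if $\theta_i=\pm p$. A unit with $b_i\neq0$ carries exactly one feature,
and a unit with $b_i=0$ is constant and carries none. Collecting like terms
gives a finite sum over features,
\begin{equation}
  \label{eq:expansion}
  f_w = D_w+\sum_p A_w(p)\,\varphi_p,
\end{equation}
where
\[
  A_w(p)=\sum_{i\,:\,\theta_i=p}a_i-\sum_{i\,:\,\theta_i=-p}a_i
  \qquad\text{and}\qquad
  D_w=d+\sum_{i\,:\,b_i=0}a_i\tanh(c_i).
\]

\begin{lemma}
\label{lem:unique}
Let $w\in\W_h$ and $w'\in\W_{h'}$. If $f_w=f_{w'}$, then $A_w=A_{w'}$ and
$D_w=D_{w'}$.
\end{lemma}

\begin{proof}
Put $\lambda=A_w-A_{w'}$. The meromorphic function
$\sum_p\lambda(p)\varphi_p$ is constant on $\Reals$, and hence on
$\mathbb{C}$. The poles of $\varphi_{(b,c)}$ are the points
$(-c+(2j+1)\pi\mathrm{i}/2)/b$ for $j\in\mathbb{Z}$.

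If $\lambda\ne0$, take $(b,c)$ in its support with $b$ largest, and consider
the pole $z=(-c+\pi\mathrm{i}/2)/b$. Suppose $(b',c')$ is in the support and
$\varphi_{(b',c')}$ has a pole at $z$. Comparing imaginary parts gives
$b'=(2j+1)b$ for some $j$, so $b'=b$ because $0<b'\le b$. Comparing real parts
then gives $c'=c$. Thus exactly one term of a constant sum has a pole at $z$,
which is impossible. So $\lambda=0$, and \eqref{eq:expansion} gives
$D_w=D_{w'}$.
\end{proof}

\section{The Functional Equivalence Class}
\label{sec:class}

From now on, fix a class $\F\subseteq\W_h$, with function $f$ and rank $r$. By
Lemma~\ref{lem:unique}, all networks implementing $f$, of any width, have the
same coefficients $A$ and $D$.

\begin{definition}[Cover]
\label{def:cover}
A feature $p$ is \emph{essential} if $A(p)\ne0$. A set of units
$S\subseteq\{1,\ldots,h\}$ is a \emph{cover} for a hidden layer $\theta$ if
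each essential feature is carried by some unit in $S$.
\end{definition}

\begin{lemma}
\label{lem:cover}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every network implementing $f$ carries every essential feature.
\item If $S$ is a cover for $\theta$, then $(\bar a,\theta,D)\in\F$ for some
  $\bar a$ that vanishes outside $S$.
\item There are exactly $r$ essential features. If some $w\in\F$ is reducible,
  then $r<h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), a feature that no unit carries has coefficient zero.

For (ii), choose for each essential $p$ one unit $i\in S$ with
$\theta_i=\pm p$, and set $\bar a_i=\pm A(p)$ with the same sign. Set the
other outgoing weights to zero. The resulting function is
$D+\sum_pA(p)\varphi_p=f$.

For (iii), one unit per essential feature is necessary by (i) and sufficient
by \eqref{eq:expansion}. If $r=h$, then the units of any $w\in\F$ carry the
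essential features bijectively. So $b_i\ne0$, $\theta_i\ne\pm\theta_j$ for
$i\ne j$, and $a_i=\pm A(p)\ne0$ where $p$ is the feature of unit $i$. That
is, $w$ is irreducible.
\end{proof}

We can also read off the characterisation of $\F$ given by
\citet[Theorem~5.2]{FR2023}. It is not used in Section~\ref{sec:paths}. List
the essential features as $p_1,\ldots,p_r$ in decreasing lexicographic order.

\begin{corollary}
\label{cor:class}
A parameter $w\in\W_h$ lies in $\F$ if and only if its units can be given
signs $\sigma_i\in\{-1,+1\}$ and labels $\tau(i)\in\{0,\ldots,h\}$, using each
of the labels $1,\ldots,r$, such that
\begin{itemize}
\item the units labelled $0$ have $b_i=0$, and
  $d+\sum_{\tau(i)=0}a_i\tanh(c_i)=D$;
\item for $1\le j\le r$, the units labelled $j$ have $\sigma_i\theta_i=p_j$,
  and $\sum_{\tau(i)=j}\sigma_ia_i=A(p_j)$;
\item for $j>r$, the units labelled $j$ have a common value of
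  $\sigma_i\theta_i$, and $\sum_{\tau(i)=j}\sigma_ia_i=0$.
\end{itemize}
\end{corollary}

\begin{proof}
Given such signs and labels, summing the units label by label gives $f_w=f$.
Conversely, $w\in\F$ carries at most $h$ features, including $p_1,\ldots,p_r$.
Number the others $p_{r+1},p_{r+2},\ldots$. Give a unit carrying $p_j$ the
label $j$ and the sign of $b_i$, and give a constant unit the label $0$ and
either sign. The conditions then follow from $A_w=A$ and $D_w=D$.
\end{proof}

\begin{remark}
The parameter with units $(A(p_1),p_1),\ldots,(A(p_r),p_r)$, followed by $h-r$
zero units and output bias $D$, lies in $\F$ and depends only on $\F$. This is
the canonical representative that \citet[Algorithm~4.1]{FR2023} computes.
\end{remark}

\section{Path Connectivity}
\label{sec:paths}

An \emph{overwrite} is any change to a hidden layer that leaves the units of
some cover untouched. Each overwrite can be carried out within $\F$.

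\begin{lemma}
\label{lem:move}
Let $w=(a,\theta,d)\in\F$.
\begin{enumerate}[label=(\roman*)]
\item One segment in $\F$ joins $w$ to any member of $\F$ with hidden layer
  $\theta$.
\item If an overwrite changes $\theta$ to $\eta$, then two segments in $\F$
  join $w$ to some member of $\F$ with hidden layer $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $f_w$ is linear in $(a,d)$ for fixed $\theta$. For
(ii), let $S$ be the untouched cover and take $\bar a$ from
Lemma~\ref{lem:cover}(ii). Follow the segments
\[
  (a,\theta,d)\longrightarrow(\bar a,\theta,D)\longrightarrow(\bar a,\eta,D).
\]
The first lies in $\F$ by (i). The second moves only units outside $S$, whose
outgoing weights are zero.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $w\in\W_h$ have rank $r$. If $r<h$, then $\F[w]$ has diameter at most
\[
  4\left\lceil\frac{r}{h-r}\right\rceil+3.
\]
In particular, $\F[w]$ is piecewise linear path-connected whenever $w$ is
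reducible, and has diameter at most $7$ whenever $r\le h/2$.
\end{theorem}

\begin{proof}
Let $r<h$, and take two members of $\F=\F[w]$, with hidden layers $\theta$ and
$\theta'$. We turn $\theta$ into $\theta'$ by overwrites, writing $\theta$ for
the current layer throughout. By Lemma~\ref{lem:cover}, $\theta'$ has a cover
$T$ of $r$ units, one for each essential feature. Split $T$ into
$k=\lceil r/(h-r)\rceil$ blocks of at most $h-r$ units.

Suppose $\theta$ agrees with $\theta'$ on the union $K$ of the blocks treated
so far (initially $K=\varnothing$), and let $B$ be the next block. The units
in $K$ carry distinct essential features, and $\theta$ carries all essential
features, so $K$ extends to a cover $S$ for $\theta$ with $|S|=r$. Since
$|S|+|B|\le h$, at least $|S\cap B|$ units lie outside $S\cup B$. Make two
overwrites.
\begin{enumerate}
\item Copy the entries $\theta_i$, $i\in S\cap B$, onto distinct units outside
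  $S\cup B$. This leaves the cover $S$ untouched.
\item Set $\theta_i=\theta'_i$ for $i\in B$. This leaves untouched the cover
  formed by $S\setminus B$ and the copies.
\end{enumerate}
Neither step touches $K\subseteq S\setminus B$, so the layers now agree on
$K\cup B$.

After all $k$ blocks, the layers agree on the cover $T$, and one more
overwrite makes them equal. By Lemma~\ref{lem:move}, these $2k+1$ overwrites
take $4k+2$ segments, and one further segment reaches the target parameter.
This proves the bound.

If $w$ is reducible, then $r<h$ by Lemma~\ref{lem:cover}(iii). If $r\le h/2$,
then either $r<h$ and $k\le1$, or $h=0$ and $\F$ is a single point.
\end{proof}

\begin{remark}
For example, with four units and two essential features $p$ and $q$, the three
overwrites might be
\[
  (p,\,q,\,\theta_3,\,\theta_4)\longrightarrow
  (p,\,q,\,p,\,q)\longrightarrow
  (q,\,-p,\,p,\,q)\longrightarrow
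  (q,\,-p,\,\theta'_3,\,\theta'_4),
\]
giving $2\cdot3+1=7$ segments. With one block, the path is essentially the
seven-segment path of \citet{FR2023}. Exchanges, negations, and the different
kinds of redundancy need no separate treatment, because Lemma~\ref{lem:move}
does not depend on what the overwritten units contain.
\end{remark}

In the other direction, every segment in $\F$ leaves some cover untouched.
This limits how far the bound can be improved.

\begin{proposition}
\label{prop:lower}
Let $w\in\W_h$ have rank $r<h$. Then $\F[w]$ has diameter at least
$\lceil r/(h-r)\rceil+1$.
\end{proposition}

\begin{proof}
An essential feature $p$ is carried at each of the infinitely many points of a
segment in $\F=\F[w]$. Hence some $\theta_i$ takes the same value, $p$ or
$-p$, at two of these points. Being affine along the segment, this $\theta_i$
is constant. So each segment fixes at least $r$ entries of $\theta$ and
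changes at most $h-r$.

By Lemma~\ref{lem:cover}(ii), there is $(a,\theta,D)\in\F$ with
$\theta=(p_1,\ldots,p_r,(1,0),\ldots,(1,0))$. The parameter $(-a,-\theta,D)$
is also in $\F$, and its hidden layer differs in all $h$ entries. Joining the
two takes at least $\lceil h/(h-r)\rceil=\lceil r/(h-r)\rceil+1$ segments.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Rank and path length.}
Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} place the diameter of
every reducible class between $\ell$ and $4\ell-1$, where
$\ell=\lceil h/(h-r)\rceil$. Any fixed positive fraction of redundant units
therefore gives a bounded diameter, while a single redundant unit gives a
diameter linear in $h$. We have not determined the exact diameter.

\paragraph{Other nonlinearities.}
The construction in Theorem~\ref{thm:main} relies on the linearity of the
output layer and on the description by covers. The poles of $\tanh$ appear
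only in Lemma~\ref{lem:unique}. The proof therefore applies unchanged to any
odd nonlinearity for which the constant function $1$ and the functions
$\varphi_p$, over all features $p$, are linearly independent.

\section{Conclusion}
\label{sec:conclusion}

A hidden layer can implement a function exactly when it carries that
function's essential features. Given at least one spare unit, any such layer
can be edited into any other while these features stay in place on some cover,
and each edit costs two segments. Counting the edits proves both the
connectivity of reducible functional equivalence classes and the 7-segment
bound.

\appendix

\section{Networks with several inputs and outputs}
\label{apx:multidim}

With $n$ inputs and $m$ outputs, we have $b_i\in\Reals^n$ and
$a_i,d\in\Reals^m$, and $\varphi_{(b,c)}(x)=\tanh(b\cdot x+c)$. Take the sign
of a nonzero vector $b$ to be that of its first nonzero coordinate, and call
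$(b,c)$ a feature if this sign is positive. In Proposition~\ref{prop:lower},
read $(1,0)$ as any fixed feature. All statements and proofs then apply as
written, except for the proof of Lemma~\ref{lem:unique}, which we reduce to
the scalar case.

\begin{proof}[Proof of Lemma~\ref{lem:unique} for general $n$ and $m$]
Suppose $\lambda=A_w-A_{w'}$ has nonempty support $Q$. Finitely many
hyperplanes do not fill $\Reals^n$, so there is $e\in\Reals^n$ that is
orthogonal to no nonzero vector of the form $b$ or $b\pm b'$ with
$(b,c),(b',c')\in Q$. The pairs $(b\cdot e,c)$ for $(b,c)\in Q$ have nonzero
first entries. They are also distinct up to sign: if
$(b\cdot e,c)=\pm(b'\cdot e,c')$, then $(b,c)=\pm(b',c')$, and two features
that agree up to sign are equal.

Restrict the constant function $\sum_{p\in Q}\lambda(p)\varphi_p$ to the line
$x=te$, and to an output coordinate in which $\lambda$ is not identically
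zero. The result is a scalar network whose units carry distinct features and
whose outgoing weights are not all zero. Yet it implements the same function
as a network with no hidden units, contradicting the scalar case. Hence
$\lambda=0$, and \eqref{eq:expansion} gives $D_w=D_{w'}$.
\end{proof}

\end{document}
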